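# Quantized Training of Overparameterized Models: Good Weights Exist but Are Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight quantization reduces the communication cost of training large models. Markov, Vladu, Guo and Alistarh support it with a guarantee for smooth Polyak–Łojasiewicz (PL) losses: SGD on a grid competes with the best point of a slightly coarser grid. We determine how far such guarantees can go for overparameterized models, which are the usual justification for the PL condition.

Consider a well-conditioned nonlinear least-squares model with $n$ weights and $m\ll n$ residuals, and a grid of spacing $\delta$. We prove that some exact interpolant has all but $m$ weights on the grid, so a grid point of loss $O(m\delta^2)$ always exists. Below a critical spacing, gradient descent with stochastic rounding finds such a point. A constant factor above that spacing, every algorithm needs $2^{\Omega(m)}$ queries to reach loss $o(n\delta^2)$. This holds even with full-precision queries, condition number $1.01$, and a zero-loss solution with one-bit weights. Outside a constant-factor window of spacings, our upper and lower bounds on the attainable loss match up to universal constants.

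## 1 Introduction

Large models are trained across many devices, and moving their weights between devices is expensive. The QSDP method of Markov et al. [12] lowers this cost by rounding weights to a randomly shifted grid. Its analysis compares the final loss with that of the best point on a coarser grid. With exact gradients, the ratio between the two spacings depends only on the condition number. This suggests that whenever a good quantized model exists, a few extra bits per weight suffice to find one.

The analysis assumes the PL condition. Neural networks are expected to satisfy this condition because of *overparameterization*: with many more weights than training constraints, the Jacobian of the residuals tends to have full row rank [11, 13]. The minimizers then form a high-dimensional manifold. Rounding an arbitrary minimizer can incur a loss proportional to the number of weights, but the manifold may pass much closer to the grid elsewhere. We ask how close it must pass, and whether an algorithm can find the place.

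**Contribution.** We answer both questions. Suppose the loss is $\beta$-smooth, and the Jacobian is $\rho$-Lipschitz with singular values in $[\sqrt\alpha,\sqrt\beta]$. The critical spacing is

$$\delta_c=\frac{\sqrt\alpha}{\rho\sqrt n}.$$

For constant $\beta/\alpha\ge2$, the worst-case losses are as follows.

| | $\delta\le\delta_c/2$ | $\delta\ge C\delta_c$ |
|---|---|---|
| Best grid point | $\Theta(\beta m\delta^2)$ | $\Theta(\beta m\delta^2)$ |
| Gradient descent with stochastic rounding | $O(\beta m\delta^2)$ | $O(\beta n\delta^2)$ |
| Any algorithm with $2^{o(m)}$ queries | $\Omega(\beta m\delta^2)$ | $\Omega(\beta n\delta^2)$ |

Thus, dropping a constant number of bits can raise the attainable loss by a factor of order $n/m$, while the worst-case optimum changes only by a constant factor.

It follows that the guarantee of [12] needs an additional hypothesis, such as uniqueness of the minimizer. Without one, no efficient black-box algorithm satisfies it.

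## 2 Related Work

Convergence with rounded weights has been studied for convex losses [9, 10] and PL losses [12, 16]. Li and De Sa [10] obtain dimension-free bounds under $\ell_1$ smoothness by charging the rounding variance to the $\ell_1$ length of a step. Our upper bound combines that idea with the path-length estimate of Oymak and Soltanolkotabi [13].

The lower bounds we know in this literature concern particular iterations [8, 17, 18]. The closest is by Kim and Park [8]. They show that gradient descent with stochastic rounding can stay at error $\Omega(n\delta^2)$ for exponential time on well-conditioned quadratics, and that it does much better on random low-rank ones. When such a strongly convex quadratic has its minimizer on the grid, full-precision descent followed by rounding solves it. Our bound applies to all algorithms. Exponential oracle bounds are also known for general integer convex optimization [2], without our conditioning assumptions.

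For *linear* constraints, leaving only $m$ variables unrounded is the basic step of Beck and Fiala [3]. DiscQuant [5] applies this step to the linearization of a network. We prove an exact nonlinear version by combining Brouwer's theorem with the classical deformation of a map into the skeleton of a grid [6].

Our hard instance builds on the path-following construction of Hirsch, Papadimitriou and Vavasis [7], which was extended to randomized algorithms in [1]. Embedding the path with an error-correcting code is due to Rubinstein [14], and our query argument follows [4, 15]. We add two ingredients: a smooth path-following map that depends locally on only constantly many features, and a way to hide this map in a nearly linear model.

## 3 Background and Motivation

### 3.1 Training with Quantized Weights

The iterates of QSDP lie in the union of shifted grids

$$\mathcal G_\delta=\bigcup_{r\in\mathbb R}\left(\delta\mathbb Z^n+r\mathbf 1\right).$$

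Let $f$ be $\beta$-smooth and $\alpha$-PL, meaning $\frac12\|\nabla f\|^2\ge\alpha(f-\min f)$, and let $\kappa=\beta/\alpha$. With exact gradients, Theorem 2 of [12] states that $O(\kappa\log(1/\varepsilon))$ iterations bring the expected loss within $\varepsilon$ of

$$\mathbb E_r\ \min\{f(x):x\in\delta_\star\mathbb Z^n+r\mathbf 1\},\tag{1}$$

where $r$ is a uniform shift and $\delta_\star=\lceil16\kappa^2\rceil\,\delta$.

The proof applies the inequality $f(x)-\min f\ge\frac\alpha2\|x-x^\star\|^2$ at two different points with the same minimizer $x^\star$. This is justified when the minimizer is unique. In general, $x^\star$ must depend on $x$.

### 3.2 Overparameterized Models

A *model* is a residual map $\phi:\mathbb R^n\to\mathbb R^m$ with $n>m$. Its Jacobian is $J$ and its loss is $f=\frac12\|\phi\|^2$. A zero of $\phi$ is an *interpolant*. If the tangent kernel satisfies $JJ^\top\succeq\alpha I$, then $\frac12\|\nabla f\|^2=\frac12\|J^\top\phi\|^2\ge\alpha f$. Hence $f$ is $\alpha$-PL, and its minimizers form a manifold of dimension $n-m$.

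## 4 Quantized Weights and Provable Limits

### 4.1 Background and Assumptions

Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants.

**Analytical Assumptions.** We use the standard hypotheses of tangent-kernel analyses [11, 13], imposed globally.

**Definition 1 (regular model).** Let $0<\alpha\le\beta$, $\rho>0$ and $0<\gamma\le2\sqrt\beta$. A model is *regular* if $f$ is $\beta$-smooth and, for all $x,x'$,

$$\alpha I\preceq J(x)J(x)^\top\preceq\beta I,\qquad \|J(x)-J(x')\|\le\min\{\rho\|x-x'\|,\ \gamma\}.$$

Taking $\gamma=2\sqrt\beta$ adds no restriction. A small $\gamma$ describes a nearly linear model.

**Algorithms.** An algorithm may be randomized, and has unlimited time and memory. A query at any $x\in\mathbb R^n$ returns $\phi(x)$ and $J(x)$ exactly. Only the final output must lie in $\mathcal G_\delta$.

Our bounds are expressed through

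$$P(\delta)=n\delta^2\min\Big\{\frac{\gamma^4}{\alpha},\ \gamma^2,\ \rho^2n\delta^2\Big\},\qquad
F(\delta)=\begin{cases}\beta m\delta^2,&\delta\le\delta_c/2,\\ \beta m\delta^2+P(\delta),&\delta>\delta_c/2.\end{cases}$$

### 4.2 Main Theoretical Results

Good quantized weights exist at every precision.

**Theorem 2 (existence).** *Let $\phi$ be regular, $\delta>0$ and $u\in\mathbb R^n$. Interpolants exist. Within distance $(1+\sqrt\kappa)\delta\sqrt n$ of each one there is an interpolant $\hat x$ with $\hat x_i\in\delta\mathbb Z+u_i$ for all but at most $m$ indices $i$. Consequently,*

$$\min_{x\in\delta\mathbb Z^n+u,\ \|x-\hat x\|\le\delta\sqrt m/2} f(x)\le\beta m\delta^2/8.$$

The model $\phi_b(x)=\sqrt\beta\,(x_b-\delta/2)$, $b\le m$, shows that both the count $m$ and the constant $1/8$ are sharp. Our main result is that on coarse grids these points are hard to find.

**Theorem 3 (lower bound).** *There are universal constants $c,C,q_0$ with the following property. Let $m\ge C$, $n\ge2m$ and $\beta\ge2\alpha$. Let $q\ge q_0$ be an integer, and let $\delta\ge Cq\,\delta_c$. For every algorithm making at most $q^{cm}$ queries, there is a regular model with $f(0)\le\beta n\delta^2$ on which the output has loss at least $c\,P(\delta)/q^6$ with probability at least $0.99$.*

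The same construction applies to the benchmark (1).

**Corollary 4 (finer grids).** *Let $m\ge C$ and $\delta_\star=k\delta$ for an integer $1\le k\le cn/m$. For every algorithm making at most $2^{cm}$ queries, there is a model such that:*

1. *$f$ is $1.01$-smooth and $1$-PL, and $f(0)\le2n\delta^2$;*
2. *some $x^\circ\in\{0,\delta_\star\}^n$ satisfies $f(x^\circ+r\mathbf 1)=0$ for all $r$, so (1) equals zero;*
3. *the output has loss at least $cn\delta^2$ with probability at least $0.99$.*

For these losses, [12] prescribes $k=17$. Corollary 4 shows that any guarantee of that form needs at least $\log_2(n/m)-O(1)$ extra bits per weight.

For the matching upper bound, let $\mathbf Q_\delta$ round each coordinate independently and without bias to a neighboring multiple of $\delta$. Let $\mathrm{GD}^H$ denote $H$ gradient steps of size $1/\beta$.

**Theorem 5 (upper bound).** *Let $\phi$ be regular, $x_0\in\delta\mathbb Z^n$, and $x_{t+1}=\mathbf Q_\delta(\mathrm{GD}^H(x_t))$. For $H=\lceil2\kappa\rceil$,*

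$$\mathbb E\|\phi(x_T)\|\le(3/4)^T\|\phi(x_0)\|+5\sqrt{F(\delta)}.$$

*For $H=1$, where all gradients are evaluated on the grid,*

$$\mathbb E\|\phi(x_T)\|\le\big(1-\tfrac1{4\kappa}\big)^T\|\phi(x_0)\|+5\kappa\sqrt{F(\delta)}.$$

**Discussion.** If $f(0)\le\beta n\delta^2$, then Theorem 5 and Markov's inequality give loss $O(F(\delta))$ with probability $0.99$ after $O(\kappa\log(2n/m))$ queries.

In the other direction, the affine model $\phi_b(x)=\sqrt{\beta/2}\,(x_{2b}-x_{2b-1}-\delta/2)$ has loss at least $\beta m\delta^2/16$ on all of $\mathcal G_\delta$. Combine this with Theorem 3 at $q=q_0$. Under that theorem's conditions on $m,n,\beta$, we obtain that **$F(\delta)$ is the optimal loss up to a universal constant, even with $2^{cm}$ queries**, for every $\delta$ outside $(\delta_c/2,\,Cq_0\delta_c)$.

The query bound is also of the right order.

**Proposition 6 (exhaustive search).** *Let $\phi$ be regular with $\gamma\le\sqrt\alpha/2$ and $f(0)\le\beta n\delta^2$. A point of $\delta\mathbb Z^n$ with loss at most $\beta m\delta^2/2$ can be found with $O(\kappa)+(56\sqrt\kappa\,n/m)^m$ queries in expectation.*

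For example, take $\beta=2\alpha$, $\gamma=\sqrt\alpha/2$, $q=\lfloor(n/m)^{1/7}\rfloor$ and $\delta\ge Cq\delta_c$. Then $P(\delta)=\alpha n\delta^2/16$. For large $m$ and $n/m$, Theorem 3 and Proposition 6 show that reaching loss $\beta m\delta^2/2$ takes $(n/m)^{\Theta(m)}$ queries.

### 4.3 Analysis Overview

The critical spacing comes from comparing two rates. Gradient descent over a distance $d$ reduces $\|\phi\|$ by $\Omega(\sqrt\alpha\,d)$. If it starts on the grid, rounding its endpoint has variance at most $\delta\sqrt n\,d$. Curvature turns this variance into a residual of size $O(\rho\delta\sqrt n\,d)$. Progress dominates when $\delta\lesssim\delta_c$.

For existence, we take an $m$-dimensional disk of weights that $\phi$ maps onto a ball around zero. We push the disk into the $m$-dimensional faces of the grid. No point moves far, so by Brouwer's theorem the deformed disk still contains an interpolant.

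For the lower bound, take $\delta=1$. Changing a sum of $\ell$ weights by $K$ requires Euclidean movement $K/\sqrt\ell$ in general, but at least $\sqrt K$ between grid points. A function of this sum therefore has a much smaller slope on the grid. The next lemma extends it smoothly while keeping that slope. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.

**Lemma 7 (counters).** *For all $\ell\ge1$ and $K>0$, there are smooth functions $\zeta_a:\mathbb R^\ell\to[0,1]$, $a\in\mathbb Z$, at most one of which is nonzero at any point, such that*

$$\zeta_a(v)=\omega\Big(\frac1K\sum_iv_i-a\Big)\ \text{ for }v\in\mathbb Z^\ell,\qquad \|\nabla\zeta_a\|\le\frac C{\sqrt K},\qquad\|\nabla^2\zeta_a\|\le\frac CK .$$

We use these counters to perturb a linear model by a term with a small Jacobian. Continuous training stays easy. On the grid, however, the residual becomes the displacement of a hard fixed-point problem. Full proofs appear in Appendix A.

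## 5 Conclusion

For regular overparameterized models, the worst-case loss of the best quantized weights scales with the number of constraints. The loss that efficient algorithms can reach does so only below a critical spacing, above which it scales with the number of weights.

Our hard models are black-box constructions with large constants, and we make no hardness claim for any particular architecture. They show that stronger guarantees must use more than smoothness and tangent-kernel conditioning. The exact constant in the threshold, and a matching upper bound with noisy gradients, remain open.

## A Proofs

### A.1 Overview

Section A.2 proves Theorem 2 and Proposition 6. Section A.3 proves Theorem 3 and Corollary 4, and Section A.4 proves Theorem 5. Three technical lemmas are proved in Section A.5.

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Write $\psi_{a,b}(t)=\psi\big(\frac{t-a}{b-a}\big)$ and $[N]=\{1,\dots,N\}$.

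### A.2 Existence of Quantized Interpolants

Replacing $\phi(x)$ by $\phi(\delta x+u)/\delta$ preserves $\alpha,\beta,\gamma$. We may therefore assume that the grid is $\mathbb Z^n$.

**Lemma 8.** *Let $B\subset\mathbb R^m$ be the closed ball of radius $R$ about zero. Let $\pi:B\to\mathbb R^n$ be Lipschitz, with $\|\phi(\pi(y))-y\|\le R-\sqrt{\beta n}$ on $B$. For almost every $\vartheta\in[0,1)^n$, there are $y\in B$ and an interpolant $\hat x$ such that $\|\hat x-\pi(y)\|_\infty\le1$, and $\hat x-\lfloor\pi(y)+\vartheta\rfloor\in[0,1]^n$ has at most $m$ nonzero entries.*

*Proof.* For a set $I$ of $m+1$ coordinates, the projection $\pi_I(B)$ is a Lipschitz image of an $m$-dimensional set, so it is null in $\mathbb R^I$. Hence almost every $\vartheta$ satisfies $\vartheta_I\notin\mathbb Z^I-\pi_I(B)$ for all such $I$. Fix such a $\vartheta$.

The $(m+1)$-st smallest of the numbers $\operatorname{dist}(\pi_i(y)+\vartheta_i,\mathbb Z)$ is then positive and continuous on $B$. It is therefore at least some $\epsilon\in(0,\frac12]$. Define the continuous staircase

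$$\tau(t)=\lfloor t\rfloor+\max\Big\{0,\ 1-\frac{1-\{t\}}{\epsilon}\Big\},$$

where $\{t\}$ is the fractional part. Put $\tilde\pi(y)=\tau(\pi(y)+\vartheta)$, coordinatewise. Since $\lfloor t\rfloor\le\tau(t)\le t$, we have $\|\tilde\pi(y)-\pi(y)\|_\infty\le1$. By the choice of $\epsilon$, the vector $\tilde\pi(y)$ differs from $\lfloor\pi(y)+\vartheta\rfloor$ in at most $m$ coordinates.

As $\phi$ is $\sqrt\beta$-Lipschitz, $\|y-\phi(\tilde\pi(y))\|\le R$. So $y\mapsto y-\phi(\tilde\pi(y))$ is a continuous self-map of $B$. At a Brouwer fixed point $y$, the vector $\hat x=\tilde\pi(y)$ is an interpolant. ∎

**Proof of Theorem 2.** The pseudoinverse $J^+=J^\top(JJ^\top)^{-1}$ is Lipschitz and has norm at most $1/\sqrt\alpha$. Following $\dot x=J^+(x)y$ for unit time adds $y$ to $\phi$ and moves $x$ by at most $\|y\|/\sqrt\alpha$. Starting at $0$ with $y=-\phi(0)$ produces an interpolant.

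Now start at any interpolant $x^\star$, and let $\pi(y)$ be the endpoint of this flow. Then $\phi(\pi(y))=y$, and $\pi$ is Lipschitz on bounded sets by Grönwall's inequality. Lemma 8 with $R=\sqrt{\beta n}$ gives $\hat x$, and $\|\hat x-x^\star\|\le\sqrt n+\sqrt{\kappa n}$. Rounding the remaining coordinates moves $\hat x$ by at most $\sqrt m/2$, so the resulting loss is at most $\beta m/8$. ∎

**Proof of Proposition 6.** After $O(\kappa)$ gradient steps we have a point $x'$ with $\|\phi(x')\|\le\sqrt{\beta n}$. Set $\pi(y)=x'+J^+(x')y$ and $R=4\sqrt{\beta n}$. On $B$,

$$\|\phi(\pi(y))-y\|\le\sqrt{\beta n}+\gamma R/\sqrt\alpha\le R-\sqrt{\beta n}.$$

Draw $\vartheta$ uniformly and query all points $\lfloor\pi(y)+\vartheta\rfloor$ with $y\in B$. By Lemma 8, almost surely one of them is within $\sqrt m$ of an interpolant. Its loss is at most $\beta m/2$.

An integer point $z$ is queried exactly when $z-\vartheta\in\pi(B)-[0,1)^n$. So the expected number of queries is $\operatorname{vol}(\pi(B)+[0,1]^n)$. Adding a unit segment to a convex set increases its volume by the volume of its projection along that segment. By induction, the expectation equals $\sum_{I\subseteq[n]}\operatorname{vol}_{|I|}\pi_I(B)$, where the empty set contributes $1$.

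The set $\pi(B)$ lies in an $m$-dimensional ball of radius $4\sqrt{\kappa n}$. Let $\Pi$ be the orthogonal projector onto the directions of that ball. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}\le(17.1/j)^{j/2}$, so for $|I|=j$,

$$\operatorname{vol}_j\pi_I(B)\le(17.1/j)^{j/2}(16\kappa n)^{j/2}\sqrt{\det\Pi_{I,I}}.$$

The $j\times j$ principal minors of $\Pi$ sum to $\binom mj$. By Cauchy–Schwarz and $\binom nj\le(en/j)^j$, the sets of size $j\le m$ contribute at most

$$\binom mj(28\sqrt\kappa\,n/j)^j\le\binom mj(28\sqrt\kappa\,n/m)^m .$$

Larger sets contribute nothing. Summing over $j$ completes the proof. ∎

### A.3 The Lower Bound

Set $L=200$ and $q_0=3\cdot10^5>(eL)^2$. Throughout this section, $m\ge L^2$, $n\ge2m$, $q\ge q_0$ and $N=\lfloor q^{m/(6L)}\rfloor$.

**A chain.** Let $X\subset\mathbb R^N$ consist of the nonnegative vectors that have sum at most $1$ and are supported on at most two consecutive indices. Let $e_1,\dots,e_N$ be the standard basis.

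**Lemma 9.** *There is a smooth map $G:\mathbb R^N\to X$ with the following properties.*

1. *If $\|y-G(y)\|_\infty\le0.1$, then $y_N\ge0.9$. If $\|y-e_N\|_\infty\le0.1$, then $G(y)=e_N$.*
2. *Replacing coordinates $y_j\le0.1$ by zero does not change $G(y)$. If $y_j\le0.1$ for all $j\ge i$, then $G(y)$ is supported on $[i]$.*
3. *Wherever at most $20$ coordinates of $y$ are at least $0.1$, we have $\|DG\|,\|D^2G\|\le C$.*

**A code.** Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[q]^m$. Let $d=\lceil m/L\rceil$. The probability that $\xi_j$ agrees with a fixed word in at least $m/L$ positions is at most

$$\binom md q^{-d}\le(eL/q)^d\le q^{-m/(2L)}.\tag{2}$$

Call the code *good* if every two codewords with different indices agree in at most $m/L$ positions.

**Lemma 10.** *For every code there is a smooth map $\mathrm{Enc}:\mathbb R^N\to\mathbb R^m$ with the following properties for $g\in X$.*

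1. *$\mathrm{Enc}(g)$ depends only on $g$ and on the $\xi_j$ with $g_j>0$. Also, $\mathrm{Enc}(e_N)=\xi_N$.*
2. *At $g$, the value and first two derivatives of $\mathrm{Enc}$ have norm at most $Cq\sqrt m$.*
3. *If the code is good and $\|z-\mathrm{Enc}(g)\|^2\le m/(16L)$, then $\big|\frac1m\sum_b\omega(z_b-\xi_{j,b})-g_j\big|\le0.1$ for every $j$.*

We now assemble the hard model.

**Lemma 11.** *There are universal constants $c_2,C_2$ with the following property. Let $\lambda,\delta>0$ and $0<\eta\le1/20$. For every algorithm making fewer than $N$ queries, there is a smooth model such that:*

1. *$\|J-\lambda U\|\le\lambda\eta$ everywhere, for a fixed matrix $U$ with orthonormal rows, and $J$ is $C_2\lambda q/(\delta\sqrt n)$-Lipschitz;*
2. *$\|\nabla^2f\|\le(1+4\eta)\lambda^2$ everywhere, and $f(0)\le\lambda^2n\delta^2$;*
3. *the output has loss at least $c_2\lambda^2(\eta/q)^4n\delta^2$ with probability at least $0.99$.*

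*Given a positive integer $k\le c_2(\eta/q)^2n/m$, we may also require that some $x^\circ\in\{0,k\delta\}^n$ satisfies $f(x^\circ+r\mathbf 1)=0$ for all $r$.*

*Proof.* **Construction.** Let $\ell=\lfloor n/(2m)\rfloor$, so that $n/4\le\ell m\le n/2$. Split $v\in\mathbb R^{\ell m}$ into blocks $v^1,\dots,v^m\in\mathbb R^\ell$, and set $(Av)_b=\ell^{-1/2}\sum_iv^b_i$. Then $AA^\top=I$.

For a scale $K$ chosen below, put $R=\sqrt{Km}$ and $\theta=q\sqrt{K/\ell}$. Using Lemma 7, define scores and a cutoff by

$$y_j(v)=\frac1m\sum_{b=1}^m\zeta_{\xi_{j,b}}(v^b),\qquad \chi(v)=1-\psi\Big(\frac{\|Av\|^2}{R^2}-1\Big).$$

Then set

$$h(v)=\frac K{\sqrt\ell}\,\chi(v)\,\mathrm{Enc}\big(G(y(v))\big),\qquad\phi_0(v)=Av-h(v).$$

Finally, let $(Mx)_i=x_{2i}-x_{2i-1}$ for $i\le\ell m$, so that $MM^\top=2I$ and $M\mathbf 1=0$. The model is

$$\phi(x)=\frac{\lambda\delta}{\sqrt2}\,\phi_0(Mx/\delta).$$

At most one counter is nonzero in each block. Hence there is a word $a(v)\in[q]^m$, independent of the code, such that for all $j$,

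$$y_j(v)\le\tfrac1m\,\big|\{b:a(v)_b=\xi_{j,b}\}\big|.\tag{3}$$

**Regularity.** Suppose the code is good. If $20$ scores were at least $0.1$, their agreement sets in (3) would cover at least $2m-\binom{20}2m/L>m$ positions. This is impossible, so Lemma 9(3) applies at every $y(v)$.

The summands of $y_j$ involve disjoint variables. Their gradients are orthogonal, and $\nabla^2y_j$ is block diagonal. Lemma 7 therefore gives $\|\nabla y_j\|\le C/R$ and $\|\nabla^2y_j\|\le C/R^2$. The cutoff $\chi$ satisfies the same bounds.

Locally, $G$ depends on at most $20$ scores. Moreover, $Kq\sqrt{m/\ell}=\theta R$. The chain rule and Lemma 10(2) thus give a universal $C_1\ge1$ with

$$\|h\|\le C_1\theta R,\qquad\|Dh\|\le C_1\theta,\qquad\|D^2h\|\le C_1\theta/R.\tag{4}$$

Let $K_0=\ell\,(\eta/(C_1q))^2$ and choose any $K\in[K_0/2,K_0]$. Then $C_1\theta\le\eta$ and $Kq\le\ell$. Since $\theta/R=q/\sqrt{\ell m}\le2q/\sqrt n$, part 1 holds with $U=AM/\sqrt2$ and $C_2=3C_1$.

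On the support of $h$ we have $\|\phi_0\|\le(\sqrt2+\eta)R$. Hence, everywhere,

$$\big\|\nabla^2\tfrac12\|\phi_0\|^2\big\|\le\|D\phi_0\|^2+\|\phi_0\|\,\|D^2h\|\le(1+\eta)^2+(\sqrt2+\eta)\eta\le1+4\eta.$$

Also, $\|\phi_0(0)\|\le\eta R\le\sqrt n$. Rescaling gives part 2.

**Loss on the grid.** Keep a good code, and let $x\in\mathcal G_\delta$. Then $v=Mx/\delta$ is integral. With $z_b=K^{-1}\sum_iv_i^b$, Lemma 7 gives $y_j(v)=\frac1m\sum_b\omega(z_b-\xi_{j,b})$. We claim that

$$y_N(v)<0.9\quad\Longrightarrow\quad\|\phi_0(v)\|^2\ge\frac{K^2m}{16L\ell}.\tag{5}$$

If $\|Av\|>R$, then (4) gives $\|\phi_0(v)\|\ge R/2$, which suffices because $K\le\ell$. Otherwise $\chi(v)=1$, and

$$\phi_0(v)=\frac K{\sqrt\ell}\big(z-\mathrm{Enc}(G(y))\big).$$

If the bound in (5) failed, Lemma 10(3) would give $\|y-G(y)\|_\infty\le0.1$. Lemma 9(1) would then give $y_N\ge0.9$. This proves (5).

After rescaling, every $x\in\mathcal G_\delta$ with $y_N<0.9$ satisfies

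$$f(x)\ge\frac{\lambda^2\delta^2K^2m}{64L\ell}\ge c_2\lambda^2(\eta/q)^4n\delta^2,\qquad c_2=\frac1{1024LC_1^4}.\tag{6}$$

**Queries.** Fix the algorithm's random bits, draw the code at random, and count the output as one more query. There are at most $N$ queries.

Let $\phi^{(i)}$ be the model obtained by replacing the scores $y_j$, $j\ge i$, by zero. By Lemmas 9(2) and 10(1), it depends only on $\xi_1,\dots,\xi_i$. Simulate the algorithm, answering its $i$-th query with $\phi^{(i)}$. The $i$-th query point then depends only on $\xi_1,\dots,\xi_{i-1}$. By (2) and (3), for each $j\ge i$ this point has $y_j\ge0.1$ with probability at most $q^{-m/(2L)}$.

Take a union bound over these $\binom{N+1}2$ pairs $(i,j)$ and over the $\binom N2$ pairs of codewords. With probability at least $1-N^2q^{-m/(2L)}\ge0.99$, the code is good and all these scores are below $0.1$.

On this event, Lemma 9(2) shows that $\phi^{(i)}=\phi$ in a neighborhood of the $i$-th query point. By induction, the simulation coincides with the true run. Its output has $y_N<0.1$, so (6) applies. Averaging over the random bits yields a fixed good code for which part 3 holds.

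**A one-bit interpolant.** The assumption on $k$ implies $k\le K_0$, so we may choose $K$ to be a multiple of $k$. In block $b$, set $K\xi_{N,b}/k\le\ell$ entries of $v$ to $k$, and the others to zero.

Then $z=\xi_N$, $\|Av\|\le\theta R\le R$ and $\|y-e_N\|_\infty\le1/L$. Thus $\chi=1$, $G(y)=e_N$ and $\phi_0(v)=0$. Take $x^\circ_{2i}=\delta v_i$, with all other weights zero. Since $M\mathbf 1=0$, every shift $x^\circ+r\mathbf 1$ is an interpolant. ∎

**Proof of Theorem 3.** Apply Lemma 11 with

$$\lambda=\max\Big\{1.1\sqrt\alpha,\ \min\Big\{\frac\gamma4,\frac{\rho\delta\sqrt n}{C_2q}\Big\}\Big\},\qquad\eta=\min\Big\{\frac1{20},\frac\gamma{2\lambda}\Big\}.$$

We first check regularity. We have $(1-\eta)^2\lambda^2\ge\alpha$. Since $\beta\ge2\alpha$ and $\gamma\le2\sqrt\beta$, we also have $(1+\eta)^2\lambda^2\le(1+4\eta)\lambda^2\le\beta$. The Jacobian varies by at most $2\lambda\eta\le\gamma$. If $\delta\ge1.1C_2q\delta_c$, then $\lambda\le\rho\delta\sqrt n/(C_2q)$, so $J$ is $\rho$-Lipschitz.

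If $\eta<1/20$, then $\lambda>10\gamma$. This forces $\lambda=1.1\sqrt\alpha$, and so $\lambda^2\eta^4\ge\gamma^4/(20\alpha)$. If $\eta=1/20$, then $\lambda^2\eta^4\ge c\min\{\gamma^2,\rho^2n\delta^2\}/q^2$. In both cases, Lemma 11(3) gives loss at least $cP(\delta)/q^6$. ∎

**Proof of Corollary 4.** Apply Lemma 11 with $q=q_0$, $\eta=10^{-3}$, $\lambda=1/(1-\eta)$ and the given $k$. Then $JJ^\top\succeq I$ and $\|\nabla^2f\|\le1.01$. ∎

### A.4 Gradient Descent with Stochastic Rounding

**Proof of Theorem 5.** Consider one step $x^+=x-\nabla f(x)/\beta$. Smoothness gives $\|\phi(x^+)\|^2\le\|\phi(x)\|^2-\|\nabla f(x)\|^2/\beta$. Since $\|\nabla f\|\ge\sqrt\alpha\|\phi\|$, it follows that

$$\|\phi(x^+)\|\le\sqrt{1-1/\kappa}\,\|\phi(x)\|,\qquad\|\phi(x)\|-\|\phi(x^+)\|\ge\tfrac{\sqrt\alpha}2\|x^+-x\|.$$

Now let $x\in\delta\mathbb Z^n$ and $x'=\mathrm{GD}^H(x)$. Write $\Delta=\|\phi(x)\|-\|\phi(x')\|$ and $\mu=(1-1/\kappa)^{H/2}$. Applying the two bounds at each step gives

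$$\Delta\ge(1-\mu)\|\phi(x)\|,\qquad\|x'-x\|\le2\Delta/\sqrt\alpha.$$

The rounding error $w=\mathbf Q_\delta(x')-x'$ has independent centered coordinates. Because $x$ is on the grid, $\mathbb Ew_i^2\le\min\{\delta^2/4,\ \delta|x_i'-x_i|\}$. Therefore

$$V:=\mathbb E\|w\|^2\le\min\big\{n\delta^2/4,\ 2\delta\sqrt{n/\alpha}\,\Delta\big\},\qquad\mathbb E\|J(x')w\|^2\le\beta m\delta^2/4.$$

Taylor expansion at $x'$ gives

$$\mathbb E\|\phi(x'+w)\|\le\|\phi(x)\|-\Delta+\tfrac12\delta\sqrt{\beta m}+\min\{\rho V/2,\ \gamma\sqrt V\}.\tag{7}$$

If $\delta\le\delta_c/2$, then $\rho V/2\le(\delta/\delta_c)\Delta\le\Delta/2$. For arbitrary $\delta$ we have three bounds, the first by the AM–GM inequality:

$$\gamma\sqrt V\le\Delta/2+\gamma^2\delta\sqrt{n/\alpha},\qquad\gamma\sqrt V\le\gamma\delta\sqrt n,\qquad\rho V/2\le\rho n\delta^2.$$

So the last term of (7) is at most $\Delta/2+\sqrt{P(\delta)}$. In both regimes, Cauchy–Schwarz yields

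$$\mathbb E\|\phi(x'+w)\|\le\frac{1+\mu}2\|\phi(x)\|+\frac{\sqrt5}2\sqrt{F(\delta)}.$$

For $H=\lceil2\kappa\rceil$ we have $\mu\le1/2$, and for $H=1$ we have $\mu\le1-1/(2\kappa)$. Summing the geometric series proves both claims. ∎

### A.5 Deferred Proofs

#### A.5.1 Proof of Lemma 7

Let $\sigma(t)=t-\sin(2\pi t)/(2\pi)$, and put $S(v)=\sum_i\sigma(v_i)$ and $E(v)=\sum_i\sigma'(v_i)$. Define

$$\zeta_a(v)=\omega\big(S(v)/K-a\big)\,\big(1-\psi(E(v)/K)\big).$$

At most one integer $a$ satisfies $|S/K-a|<1/2$. At integer points, $S=\sum_iv_i$ and $E=0$.

Since $\sigma'(t)=1-\cos2\pi t$, we have $(\sigma')^2\le2\sigma'$ and $(\sigma'')^2\le8\pi^2\sigma'$. On the support of $\zeta_a$ we have $E\le K$, so $\|\nabla S\|^2\le2K$ and $\|\nabla E\|^2\le8\pi^2K$ there. The Hessians of $S$ and $E$ are diagonal with bounded entries. Hence, on this support, $S/K$ and $E/K$ have gradients of norm $O(K^{-1/2})$ and Hessians of norm $O(K^{-1})$. The chain rule completes the proof. ∎

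#### A.5.2 Proof of Lemma 9

Define a smooth path through the basis vectors by

$$p(u)=e_1+\sum_{j=1}^{N-1}\psi(u-j)(e_{j+1}-e_j).$$

Let $\bar u$ be $u$ clipped to $[1,N]$. Then $p(u)$ is a probability vector supported on $\{j:|j-\bar u|<1\}$. Its first two derivatives are bounded independently of $N$.

Let $w_0=\psi_{0.1,0.2}$ and $w_1=\psi_{0.2,0.3}$. We assign to $y$ a *strength* $s$ and, when $s>0$, a *position* $t$:

$$W=\sum_jw_1(y_j),\qquad Z=\sum_{j\ge i+2}w_0(y_i)w_0(y_j),\qquad s=W(1-\psi(Z)),\qquad t=\frac1W\sum_jj\,w_1(y_j).$$

Set $G(y)=e_1$ if $s=0$. Otherwise set $G(y)=\Lambda\,p(u)$, where

$$\Lambda=1-\big(\psi_{0.2,0.3}(s)-\psi_{0.5,0.6}(s)\big)\psi(t-2),\qquad
u=\begin{cases}1,&s\le0.4,\\ t-2+3\psi_{0.6,1}(s),&s>0.4.\end{cases}$$

Weak inputs are sent to the start, intermediate ones backward, and strong ones forward.

For $s\le0.2$ we have $G=e_1$. For $s\in[0.3,0.5]$, both branches give $(1-\psi(t-2))e_1$, because $p(t-2)=e_1$ when $t\le3$ and $\Lambda=0$ when $t\ge3$. Thus $G$ is smooth. As a function of $(s,t)$, it has bounded first and second derivatives.

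*Part 1.* Suppose $\|y-G(y)\|_\infty\le0.1$, and take $\Lambda=u=1$ if $s=0$. Only indices with $|j-\bar u|<1$ can have $y_j>0.1$. Hence $Z=0$ and $s=W$, and

$$|t-\bar u|<1\quad\text{whenever }s>0.\tag{8}$$

If $\Lambda<1$, then $0.2<s<0.6$ and $t>2$. This gives $\bar u\le\max\{1,t-2\}<t-1$, contradicting (8).

So $\Lambda=1$. Some coordinate of $G(y)$ is then at least $1/2$, and the same coordinate of $y$ is at least $0.4$. Therefore $s\ge1$ and $u=t+1$. Now (8) forces $\bar u=N$, so $G(y)=e_N$ and $y_N\ge0.9$.

Conversely, $\|y-e_N\|_\infty\le0.1$ gives $s=1$ and $t=N$, so $G(y)=e_N$.

*Part 2.* Coordinates at most $0.1$ contribute to none of the sums. If $y_j\le0.1$ for all $j\ge i$, then either $s=0$, or $t\le i-1$ and hence $u\le i$. In both cases $G(y)$ is supported on $[i]$.

*Part 3.* Near the given point, $s$ depends on at most $20$ coordinates, so its first two derivatives are bounded. If $s<0.2$, then $G$ is locally constant. Otherwise $W\ge0.2$ and $Z<1$. The latter implies that all indices with $y_j\ge0.2$ lie in one pair $\{i,i+1\}$. Locally, $t=i+w_1(y_{i+1})/W$, which also has bounded first and second derivatives. ∎

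#### A.5.3 Proof of Lemma 10

Partition $[m]$ into $L$ groups whose sizes differ by at most one. Since $m\ge L^2$, any $d$ groups occupy a fraction of $[m]$ within $1/L$ of $d/L$. For a position $b$ in the $d$-th group, let $\mathrm{rk}_j(b)=d$ if $j$ is odd, and $\mathrm{rk}_j(b)=L+1-d$ if $j$ is even. Define

$$\mathrm{Enc}(g)_b=\sum_{j=1}^N\xi_{j,b}\,\psi\big(Lg_j+1-\mathrm{rk}_j(b)\big).$$

When $g_j=0$, the $j$-th term and all its derivatives vanish. When $g_j=1$, it equals $\xi_{j,b}$. A vector $g\in X$ has at most two nonzero entries, so parts 1 and 2 follow.

For part 3, say that $j$ *owns* $b$ if $\mathrm{rk}_j(b)\le Lg_j$. In that case, any other index $j'$ in the support of $g$ has the opposite parity, and

$$\mathrm{rk}_{j'}(b)\ge L+1-Lg_j\ge Lg_{j'}+1.$$

Hence $\mathrm{Enc}(g)_b=\xi_{j,b}$. Index $j$ owns $\lfloor Lg_j\rfloor$ groups. Outside at most two exceptional groups, every unowned position has $\mathrm{Enc}(g)_b=0$.

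Call $b$ *noisy* if $|z_b-\mathrm{Enc}(g)_b|>1/4$. At most $m/L$ positions are noisy. At any other position where $\mathrm{Enc}(g)_b$ is an integer, $\omega(z_b-\xi_{j,b})$ is the indicator of $\mathrm{Enc}(g)_b=\xi_{j,b}$.

The positions that $j$ owns and that are not noisy show that $\frac1m\sum_b\omega(z_b-\xi_{j,b})\ge g_j-3/L$. For the upper bound, the contributions to this average are at most:

- $g_j+1/L$ from positions owned by $j$;
- $2/L$ from positions owned by another index whose codeword agrees there with $\xi_j$;
- $3/L$ from the exceptional groups;
- $1/L$ from noisy positions.

The average therefore differs from $g_j$ by at most $7/L<0.1$. ∎
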